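# Tail Bias and Consistency Criteria in Nearest Neighbor Hazard Estimation with Left-Truncated Duration Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest neighbor hazard estimator gives each observed duration its own bandwidth. We show that the oldest observations can bias the estimate at all young ages, even in the limit. We assume independent left-truncation and right-censoring, a risk set that does not vanish at the origin, a positive continuous hazard and a regular symmetric unimodal kernel. When observed ages are unbounded and the hazard decays no faster than $t^{-2}$, we find the bias explicitly. For complete exponential data, the bi-square kernel and $n^{4/5}$ neighbors, the estimate converges in probability to about 1.12 times the true hazard. The usual estimator is consistent for all admissible numbers of neighbors if and only if the kernel vanishes outside the neighborhood or a logarithmic integral of the survival function is finite. We also characterize the neighborhood scales that give consistency in all these models. In a credit portfolio model, adding the left-truncated loans turns a consistent estimate into an inconsistent one.

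*Keywords.* hazard rate, nearest neighbor bandwidth, left-truncation, inconsistency, logarithmic integral

## 1 Introduction and Summary

Weißbach, Poniatowski and Krämer (2012) estimate a hazard rate by smoothing the Nelson-Aalen estimator for left-truncated and right-censored data. Each observation is spread out with the width of a window around it that holds estimated probability $p_n=k/n$. Their Lemma 1 asserts strong uniform consistency, with a rate, on compact intervals of ages. The argument rests on the behavior of the Nelson-Aalen estimator on a compact interval.

The estimator, however, sums over all observations. The oldest ones must look far back to find $k$ neighbors, so their bandwidths are comparable to their ages. In density estimation this is harmless, because the $k$ largest observations carry mass $k/n$. In a complete sample their Nelson-Aalen mass is $1+1/2+\dots+1/k$, which diverges. We ask how much of this mass arrives at a fixed young age.

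Theorem 2 gives the amount up to a term that vanishes in probability, for hazards that decay no faster than $t^{-2}$. It can converge to a positive constant or diverge (Corollary 3). In particular, the cited Lemma 1, which is stated without a restriction on the kernel, fails for the kernel and bandwidth used in the same paper. Theorem 4 identifies the models in which every admissible $k$ gives consistency. Theorem 5 identifies the combinations of kernel, neighborhood scale and $k$ that give consistency in every model of our class. Theorem 6 treats the rate.

Bandwidths attached to the observations go back to Breiman et al. (1977); for consistency of the resulting density estimate see Devroye (1985) and Devroye and Penrod (1986). Sufficient conditions for consistency of nearest neighbor hazard estimates are due to Tanner (1983), Schäfer (1985, 1986) and Weißbach (2006). Our Proposition 1 and Theorem 6(a) are of that type, and we claim no novelty for them. Gefeller and Hjort (1997) noted the lack of error expansions for the variable kernel hazard estimator. The recent rates of Loudy et al. (2026) concern a bandwidth attached to the point of estimation, which is a different estimator.

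The closest precedent for our effect is the non-locality found by Terrell and Scott (1992) for Abramson's density estimator. There the tail observations slow the decay of the bias. Here they can destroy consistency. We know of no earlier formula for this bias, nor of necessary and sufficient conditions for its absence.

## 2 Consistency of the hazard rate estimate

Let $T>0$ be a duration with hazard rate $\lambda$, cumulative hazard $\Lambda$ and survival function $S=e^{-\Lambda}$. Let $L$ be the age at entry and $C\in[0,\infty]$ the age at censoring. Put $X=\min(T,C)$ and $\delta=\mathbb 1_{\{T\le C\}}$. The data $(L_i,X_i,\delta_i)$, $i\ge1$, are independent draws from the law of $(L,X,\delta)$ given $L\le X$. We use four assumptions.

**(A1)** $T$ is independent of $(L,C)$. The hazard is continuous and positive on $(0,\infty)$, $\Lambda$ is finite on $[0,\infty)$, and $\Lambda(\infty)=\infty$.

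**(A2)** The function $\pi(s):=P(L\le s\le C)$ is continuous on $[0,\infty)$, and $\pi(0)>0$. There is a constant $c_\pi$ with $\pi(s)\le c_\pi\pi(u)$ for $0\le u\le s$.

**(A3)** The kernel $K$ is an absolutely continuous symmetric density, nonincreasing on $[0,\infty)$, with $|K'(u)|\le c(1+|u|)^{-4}$ almost everywhere.

**(A4)** The sequence $p_n\in(0,1)$ is *admissible*, that is, $p_n\to0$ and $\log(n)/(np_n)\to0$.

Assumption (A2) covers complete data ($L=0$, $C=\infty$). It also covers independent, continuously distributed $L$ and $C$ with $P(L\le0)>0$, with $c_\pi=1/P(L\le 0)$. The Epanechnikov, bi-square and Gaussian kernels satisfy (A3).

With $\alpha:=P(L\le X)$, the probability of being at risk at age $s$ is
$$G(s):=P(L\le s\le X\mid L\le X)=\pi(s)S(s)/\alpha .$$
It is positive on $[0,\omega)$, where $\omega:=\sup\{s:\pi(s)>0\}$ is the largest observable age. Let
$$Y(s):=\sharp\{j\le n:L_j\le s\le X_j\},\qquad \Lambda_n(t):=\sum_{i=1}^n\frac{\delta_i\mathbb 1_{\{X_i\le t\}}}{Y(X_i)} .$$

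A *scale* is a twice continuously differentiable function $\varphi$ on $[0,\infty)$ with $\varphi'>0$. Put $\tilde\Psi_n:=\varphi(\Lambda_n)$ and
$$R_n(s):=\inf\{r>0:\tilde\Psi_n(s+r/2)-\tilde\Psi_n(s-r/2)\ge p_n\}.$$
The *standard scale* $\varphi(x)=1-e^{-x}$ makes $\tilde\Psi_n$ an estimate of the distribution function. This is the choice of Weißbach et al. (2012), who follow Gefeller and Dette (1992).

Write $g(y,r):=r^{-1}K(y/r)$ for $0<r<\infty$, and $g(y,r):=0$ otherwise. The estimator is
$$\lambda_n(t):=\int g(t-s,R_n(s))\,d\Lambda_n(s). \tag{1}$$
We call it *consistent* if $\sup_{[a,b]}|\lambda_n-\lambda|\to0$ in probability for every $[a,b]\subset(0,\omega)$. We call it *strongly consistent* if this holds almost surely. As $R_n(s)$ is the full width of the neighborhood, the kernel stays inside the neighborhood exactly when $K(1/2)=0$.

For $\tau>0$, split (1) as $\lambda_n=\lambda_n^\tau+\Gamma_n^\tau$. The first term integrates over $s\le\tau$ and the second over $s>\tau$. The first behaves as expected. Put $\varepsilon_n:=\sqrt{\log(n)/(np_n)}+p_n$.

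**Proposition 1.** *Assume (A1)-(A4), with any scale. For $[a,b]\subset(0,\omega)$ and $b<\tau<\infty$, almost surely $\sup_{[a,b]}|\lambda_n^\tau-\lambda|\to0$. If $K$ has compact support and $\lambda$ is locally Lipschitz on $(0,\infty)$, the supremum is almost surely $O(\varepsilon_n)$.*

The proof is in Appendix B. To describe the second term we need two ages,
$$q_n:=S^{-1}(p_n),\qquad x_n:=\inf\{s\ge0:nG(s)\le1\}.$$
Beyond $q_n$ less than one neighborhood of probability is left. Around $x_n$ the risk set runs out. Define
$$\Delta_n(t):=\int_{q_n}^{\max(q_n,x_n)}\frac1{2(s-q_n)}\,K\!\left(\frac{s-t}{2(s-q_n)}\right)\lambda(s)\,ds .$$

**Theorem 2.** *Assume (A1)-(A4), the standard scale, $\omega=\infty$ and $\liminf_{s\to\infty}s^2\lambda(s)>0$. Then for every $[a,b]\subset(0,\infty)$,*
$$\sup_{t\in[a,b]}|\lambda_n(t)-\lambda(t)-\Delta_n(t)|\longrightarrow0\quad\text{in probability.}$$
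*Hence $\lambda_n$ is consistent if and only if $\Delta_n\to0$ uniformly on compact subsets of $(0,\infty)$.*

The error is additive even when $\Delta_n$ diverges, and no regular variation is needed. In the proof, a covering argument disposes of the observations whose estimated survival probability is not much smaller than $p_n$. For the others, the left end of the neighborhood is close to $q_n$. The details are in Appendix C, which also evaluates $\Delta_n$ for Weibull-type tails.

**Corollary 3.** *Assume (A1)-(A4), the standard scale and $\omega=\infty$. Suppose that, for some $\kappa,\beta>0$,*
$$\lambda(s)\sim\kappa s^{\beta-1},\qquad \frac{\log S(s)}{\log G(s)}\to\theta\in(0,1],\qquad \frac{\log(1/p_n)}{\log n}\to\gamma\in(0,1)$$
*as $s,n\to\infty$. Put $U:=\max\{1,(\theta/\gamma)^{1/\beta}\}$ and*
$$J:=\int_1^U\frac{u^{\beta-1}}{2(u-1)}\,K\!\left(\frac u{2(u-1)}\right)du .$$
*The following hold in probability, uniformly on compact subsets of $(0,\infty)$.*

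*(a) If $\beta<1$, then $\lambda_n\to\lambda$.*

*(b) If $\beta=1$, then $\lambda_n\to\lambda+\kappa J$.*

*(c) If $\beta>1$, then $\lambda_n/(\log n)^{1-1/\beta}\to\kappa(\beta\gamma/\kappa)^{1-1/\beta}J$.*

*If $K$ is positive exactly on $(-1,1)$, then $J>0$ if and only if $\gamma<\theta2^{-\beta}$, and $\lambda_n$ is consistent when $\gamma>\theta2^{-\beta}$.*

The exponential tail separates the cases. The next theorem locates this boundary exactly, with no assumption on the shape of the tail.

**Theorem 4.** *Assume (A1)-(A3) and the standard scale. If*
$$K(1/2)=0\qquad\text{or}\qquad\int_0^\omega\frac{\lambda(s)}{1+s}\,ds<\infty, \tag{2}$$
*then $\lambda_n$ is strongly consistent for every admissible sequence. If (2) fails, there is an admissible sequence for which $\inf_{[a,b]}\lambda_n\to\infty$ almost surely, for every $[a,b]\subset(0,\infty)$.*

The integral is finite when $\omega<\infty$. When $\omega=\infty$, Fubini's theorem turns it into
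$$\int_0^\infty\frac{-\log S(s)}{(1+s)^2}\,ds,$$
a logarithmic integral of the kind that appears in Krein's condition for the moment problem. It is finite for Pareto and lognormal laws and for Weibull laws with shape below one. It is infinite for every law with an exponential moment. Truncation and censoring enter the criterion only through $\omega$.

Next we fix the method and let the model vary. Let
$$h_n:=\sup\{v-u:\ 0\le u\le v\le\log n,\ \varphi(v)-\varphi(u)\le p_n\}.$$
This is the largest cumulative hazard that one neighborhood can hold within the range $[0,\log n]$.

**Theorem 5.** *Fix a kernel satisfying (A3), a scale and an admissible sequence. Then $\lambda_n$ is consistent in every model satisfying (A1) and (A2) if and only if*
$$K(1/2)=0\qquad\text{or}\qquad\sup_n h_n<\infty .$$
*Otherwise there is a smooth hazard such that, with complete data and along a subsequence, $\lambda_n(t)\to\infty$ in probability for every $t>0$.*

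On the standard scale $h_n=\log(1+np_n)$ for large $n$. Thus, if $K(1/2)>0$, no admissible number of neighbors works in all models. For $\varphi(x)=\log(1+x)$ the condition on $h_n$ becomes $p_n=O(1/\log n)$. For $\varphi(x)=x$ it always holds. This last choice measures neighborhoods by the cumulative hazard, an idea that we attribute to Schäfer (1985).

Finally, the rate $\varepsilon_n$ fails more often than consistency does.

**Theorem 6.** *Assume (A1)-(A3), a compactly supported $K$ and a hazard that is locally Lipschitz on $(0,\infty)$. Let $[a,b]\subset(0,\omega)$.*

*(a) Suppose that $K(1/2)=0$, or $\varphi(x)=x$, or $\omega<\infty$. Then $\sup_{[a,b]}|\lambda_n-\lambda|=O(\varepsilon_n)$ almost surely, for every admissible sequence.*

*(b) Suppose that $K(1/2)>0$, the scale is standard, $\omega=\infty$ and $E(T)<\infty$. Then there is an admissible sequence with $\inf_{[a,b]}(\lambda_n-\lambda)/\varepsilon_n\to\infty$ almost surely.*

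Theorems 4 to 6 are proved in Appendix D.

## 3 An application to a credit portfolio model

We use the specification of Weißbach et al. (2012): the standard scale and the bi-square kernel $K(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Let the hazard be a constant $\kappa$. Substituting $y=1/(u-1)$ in Corollary 3 gives
$$J=\frac{15}{512}\int_{\gamma/(\theta-\gamma)}^1\frac{(3-2y-y^2)^2}{y}\,dy\quad\text{for }\gamma<\theta/2,$$
and $J=0$ otherwise.

For complete data $\theta=1$. With $k=n^{1-\gamma}$ neighbors, the estimate is then consistent exactly when $k\le\sqrt n$. The customary order $k=n^{4/5}$ gives $J=0.1201\ldots$, so the hazard is overestimated by twelve percent in the limit, at every age. With the same $k$ and complete Weibull data of shape two, the estimate diverges like $\sqrt{\log n}$.

Now let $C$ be exponential with rate $\mu$, and let $L$ be normal and independent of $C$. This model meets the assumptions of Weißbach et al. (2012), and $\theta=\kappa/(\kappa+\mu)$. For $k=n^{4/5}$ and $\mu<3\kappa/2$ we have $J>0$, which contradicts their Lemma 1. Their regularity condition on $\Lambda_n$ does hold (see Lemma 8(i) below), but it concerns bounded ages only.

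Left-truncation can itself be the cause. Suppose that loan originations grow at rate $\mu$ and the portfolio is monitored for $d$ years. The age $C$ of a loan at the end of the study is then exponential with rate $\mu$, and $L=C-d$. Hence
$$\pi(s)=(1-e^{-\mu d})e^{-\mu s},$$
and again $\theta=\kappa/(\kappa+\mu)$. An analyst who keeps only loans originated during the study has $\omega=d$, and her estimate is strongly consistent on $(0,d)$ by Theorem 4. An analyst who adds the older loans has $\omega=\infty$. With $k=n^{4/5}$ and $\mu<3\kappa/2$, his estimate converges to $\kappa(1+J)>\kappa$ on the same interval. This holds however short the study is, and $J$ approaches $0.12$ as $\mu\to0$.

These are limit statements, and they do not determine the bias in a particular data set. The remedies are simple. One can rescale the kernel to $[-1/2,1/2]$, measure neighborhoods by $\Lambda_n$, or restrict the sum in (1) to a fixed range of ages.

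## A Auxiliary results

The letter $c$ denotes constants that may change from line to line. We identify monotone functions with their measures, and call $(s-r/2,s+r/2]$ the *window* of width $r$ at $s$. Its $\tilde\Psi_n$-mass is less than $p_n$ for $r<R_n(s)$ and at least $p_n$ for $r>R_n(s)$. An uncensored observation has subdistribution $G\,d\Lambda$. Almost surely such observations are untied, so the jumps of $\Lambda_n$ are at most one.

By (A3), $K(u)\le c(1+|u|)^{-3}$. With $u=y/r$ we have $\partial_yg=r^{-2}K'(u)$ and $\partial_rg=-r^{-2}(K(u)+uK'(u))$. Hence, for $0<r<\infty$,
$$g(y,r)\le\frac c{|y|}\Big(1+\frac{|y|}r\Big)^{-2},\qquad |\partial_yg|+|\partial_rg|\le c\min(y^{-2},r^{-2}). \tag{3}$$
For $y\ne0$, $g(y,r)\to0$ as $r\downarrow0$.

**Lemma 7.** *Let $\nu$ be a finite measure. Suppose that, for every $s$, each window at $s$ of width less than $R_n(s)$ has $\nu$-mass at most $W$. Then for all $t$ and $h>0$,*
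$$\int_{|s-t|>h}g(t-s,R_n(s))\,d\nu(s)\le cW/h,$$
*where $c$ depends only on $K$.*

*Proof.* Let $I$ be an interval of length $l$ on which $|s-t|\ge l$. For $u>0$, cover $I$ by at most $2u+2$ intervals of the form $(x,x+l/(2u)]$. If one of them contains a point $s$ with $R_n(s)>l/u$, it lies in the window of width $l/u$ at $s$. Therefore $\nu\{s\in I:l/R_n(s)<u\}\le(2u+2)W$, and
$$\int_I(1+l/R_n)^{-2}d\nu=\int_0^\infty\frac{2\,\nu\{s\in I:l/R_n(s)<u\}}{(1+u)^3}\,du\le4W .$$
By (3), $I$ contributes at most $cW/l$. Now sum over the intervals $2^jh<\pm(s-t)\le2^{j+1}h$, $j\ge0$. □

At a point $s$ with $\Lambda_n(s)\le v$, the jump of $\tilde\Psi_n$ is at least $\min_{[0,v]}\varphi'$ times the jump of $\Lambda_n$. Applying Lemma 7 to the restriction of $\Lambda_n$ to such points gives
$$\int_{|s-t|>h,\ \Lambda_n(s)\le v}g(t-s,R_n(s))\,d\Lambda_n(s)\le\frac{c\,p_n}{h\min_{[0,v]}\varphi'} . \tag{4}$$

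**Lemma 8.** *Assume (A1) and (A2).*

*(i) Let $B<\omega$. Almost surely, for large $n$ and all intervals $I\subset[0,B]$,*
$$|\Lambda_n(I)-\Lambda(I)|\le c\big(\sqrt{\Lambda(I)\log(n)/n}+\log(n)/n\big).$$

*(ii) For Borel $w\ge0$ and $\eta>0$,*
$$P\Big(\sup_n\int w\,d\Lambda_n>\eta\Big)\le\eta^{-1}\int_0^\omega w\,d\Lambda .$$

*(iii) If $nG(x)\ge1$, then $E\sup_{s\le x}|\Lambda_n(s)-\Lambda(s)|\le c\,(nG(x))^{-1/2}$, with $c$ depending only on $c_\pi$.*

*(iv) $D_n:=\sup_{s\ge0}|\Lambda_n(s)-\Lambda(\min(s,x_n))|=O_P(1)$.*

*Proof.* (i) As in Weißbach et al. (2012), compare $\Lambda_n$ with
$$\Lambda_n^*(I):=n^{-1}\sum_i\delta_i\mathbb 1_{\{X_i\in I\}}/G(X_i).$$
Since $G$ is bounded below on $[0,B]$, the summands are bounded, with mean $\Lambda(I)$ and variance at most $c\Lambda(I)$. Divide $[0,B]$ into $n$ cells of equal $\Lambda$-mass. Bernstein's inequality, a union bound and the Borel-Cantelli lemma give the asserted bound for $\Lambda_n^*$ on the at most $n^2$ unions of consecutive cells. Monotonicity extends it to all intervals.

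The function $Y/n$ is a difference of two empirical distribution functions. By the Dvoretzky-Kiefer-Wolfowitz inequality, $\sup|Y/n-G|\le c\sqrt{\log(n)/n}$ eventually, almost surely. Hence $|\Lambda_n(I)-\Lambda_n^*(I)|\le c\Lambda_n^*(I)\sqrt{\log(n)/n}$, and (i) follows.

(ii) We use a reverse supermartingale, an idea that Stute and Wang (1993) applied to Kaplan-Meier integrals. Assume that the right side is finite. Let $Z_n=\int w\,d\Lambda_n$, and let $Z_n^{(j)}$ be the same quantity without observation $j$. Deleting $j\ne i$ lowers $Y(X_i)$ by one for $Y(X_i)-1$ indices $j$, and leaves it unchanged for $n-Y(X_i)$ indices. Thus
$$\sum_{j=1}^nZ_n^{(j)}=\sum_{i=1}^n\delta_iw(X_i)\Big(\frac{n-Y(X_i)}{Y(X_i)}+\mathbb 1_{\{Y(X_i)>1\}}\Big)\le nZ_n .$$
Let $\mathcal F_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ observations. The display says that $E(Z_{n-1}\mid\mathcal F_n)\le Z_n$. So $Z_N,Z_{N-1},\dots,Z_1$ is a nonnegative supermartingale.

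Given an uncensored $X_i=s$, the variable $Y(s)-1$ is binomial with parameters $N-1$ and $G(s)$. Therefore
$$EZ_N=\int w\,\big(1-(1-G)^N\big)\,d\Lambda\le\int_0^\omega w\,d\Lambda .$$
Apply the maximal inequality and let $N\to\infty$.

(iii) Under independent truncation and censoring, $\Lambda_n(s)-\int_0^s\mathbb 1_{\{Y>0\}}d\Lambda$ is a square integrable martingale with predictable variation $\int_0^s\mathbb 1_{\{Y>0\}}Y^{-1}d\Lambda$ (Andersen et al. 1993, Sections III.3 and IV.1). As $Y(s)$ is binomial,
$$E\big(\mathbb 1_{\{Y>0\}}/Y\big)\le\frac2{nG},\qquad P(Y=0)\le\frac1{nG}.$$
By (A2),
$$\int_0^x\frac{d\Lambda}G\le\frac{\alpha c_\pi}{\pi(x)}\int_0^xe^{\Lambda}d\Lambda\le\frac{c_\pi}{G(x)} .$$
Doob's inequality bounds the expectation in (iii) by $2\sqrt{2c_\pi/(nG(x))}+c_\pi/(nG(x))$.

(iv) For large $n$, continuity gives $nG(x_n)=1$. So (iii) covers $s\le x_n$. Beyond $x_n$, (A2) gives
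$$E\Lambda_n((x_n,\infty))\le n\int_{x_n}^\infty G\,d\Lambda\le c_\pi nG(x_n)=c_\pi .\qquad\square$$

## B Proof of Proposition 1

The proof follows the integration by parts method of Schäfer (1986) and Weißbach (2006). Write $p=p_n$. Choose $0<A<a$ and $b<B<\min(\tau,\omega)$. The function $\psi:=\varphi'(\Lambda)\lambda$ is continuous and positive on $[A,B]$. Let $\eta_n$ be $\varepsilon_n$ plus the modulus of continuity of $\lambda$ on $[A,B]$ at distance $p$.

Fix $M$. Almost surely, uniformly in $t\in[a,b]$ and in intervals $I\subset[t-Mp,t+Mp]$,
$$\Lambda_n(I)=\lambda(t)|I|+O(p\eta_n),\qquad\tilde\Psi_n(I)=\psi(t)|I|+O(p\eta_n).$$
The first relation follows from Lemma 8(i). The second follows from the first and the mean value theorem, because $\Lambda_n=\Lambda(t)+O(\eta_n)$ on $I$.

Applying the second relation with a larger $M$ shows that
$$R_n(s)=r+O(p\eta_n)\quad\text{for }|s-t|\le Mp,\qquad\text{where } r:=p/\psi(t).$$
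By (3), $g(t-s,R_n(s))=g(t-s,r)+O(\eta_n/p)$ for these $s$. The supremum and total variation of $g(\cdot,r)$ are $O(1/p)$. Integration by parts therefore gives
$$\int_{|s-t|\le Mp}g(t-s,R_n(s))\,d\Lambda_n(s)=\lambda(t)\int_{|u|\le M\psi(t)}K(u)\,du+O(\eta_n). \tag{5}$$

By Lemma 8(ii), $v:=\sup_n\Lambda_n(\tau)$ is almost surely finite. By (4), the rest of $[0,\tau]$ contributes at most $c/(M\min_{[0,v]}\varphi')$. Letting $n\to\infty$ and then $M\to\infty$ proves the first assertion.

Under the additional assumptions $\eta_n=O(\varepsilon_n)$. Choose $h>0$ with $[a-h,b+h]\subset(A,B)$. The argument above, applied to this interval, gives $R_n\le cp$ on it for large $n$. Since $K$ has compact support, a sufficiently large fixed $M$ has two effects. The integral of $K$ in (5) equals one, and the range $Mp<|s-t|\le h$ contributes nothing. By (4), the range $|s-t|>h$, $s\le\tau$ contributes $O(p)$. □

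## C Proof of Theorem 2 and Corollary 3

We proceed in three steps. Write $p=p_n$, $q=q_n$, $\ell=\log(1/p)=\Lambda(q)$ and $S_n=e^{-\Lambda_n}$. Note that $q\to\infty$. All bounds are uniform in $t\in[a,b]$.

In the first step we replace $\Delta_n$ by an empirical integral. Put $w(s):=g(s-t,2(s-q))$ for $s>q$, and $w(s):=0$ otherwise. By (3), $w$ is continuous and vanishes at infinity, and its supremum and total variation are at most $c/(q-b)$. Since $\Delta_n(t)=\int w(s)\,d\Lambda(\min(s,x_n))$, integration by parts and Lemma 8(iv) give
$$\Big|\int w\,d\Lambda_n-\Delta_n(t)\Big|\le\frac{cD_n}{q-b}=o_P(1).$$
In view of Proposition 1, it remains to make
$$V_n:=\int_{(\tau,\infty)}|g(s-t,R_n(s))-w(s)|\,d\Lambda_n(s)$$
small in probability, for large $n$, by a suitable choice of a fixed $\tau$. Fix $M\ge2$. Split $(\tau,\infty)$ into the set $E_1$ where $\Lambda_n(s)\le\ell+M$ and the remainder $E_2$.

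In the second step we treat $E_1$. On $[0,\ell+M]$ we have $\min\varphi'=pe^{-M}$. So (4) gives
$$\int_{E_1}g(s-t,R_n(s))\,d\Lambda_n(s)\le\frac{ce^M}{\tau-b}.$$
If $q\le x_n$, then $\Lambda_n(q)\ge\ell-D_n$. If $q>x_n$, then $\Lambda_n((q,\infty))\le2D_n$. In both cases $\Lambda_n(E_1\cap(q,\infty))\le M+2D_n$. Hence
$$\int_{E_1}w\,d\Lambda_n\le\frac{c(M+2D_n)}{q-b}=o_P(1).$$

In the third step we treat $E_2$. Define $q'$ by $\Lambda(q')=\ell+1$, and put $m_n:=nG(q')$. If $x_n\ge q'$, then (A2) gives $1=nG(x_n)\le c_\pi m_ne^{\ell+1-\Lambda(x_n)}$. Therefore, whether or not $x_n\ge q'$,
$$\Lambda_n(\infty)\le\ell+1+\log^+(c_\pi m_n)+D_n . \tag{6}$$
Convergence in probability can be checked along subsequences. So we may assume that $m_n$ is bounded or that $m_n\to\infty$. In the first case, (6) shows that $E_2$ is empty with probability arbitrarily close to one when $M$ is large. A large $\tau$ then finishes the proof.

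Suppose that $m_n\to\infty$. By Lemma 8(iii),
$$e_n:=\sup_{s\le q'}|\Lambda_n(s)-\Lambda(s)|=O_P(m_n^{-1/2}),$$
and we may work on the event $e_n<1/2$. Let $s\in E_2$. Then $s>q'$, because $\Lambda_n(q')<\ell+2$. Put $z:=S_n(s)/p\le e^{-M}$ and define $u_-\le q\le u_+<q'$ by
$$\Lambda(u_-)=\ell-e_n-z,\qquad\Lambda(u_+)=\ell+e_n .$$
Then $S_n(u_-)\ge pe^z\ge p+S_n(s)$. So the window at $s$ with left end $u_-$ has mass at least $p$. Also $S_n(u_+)\le p$ and $S_n>0$ everywhere. So the window with left end $u_+$ has mass less than $p$. It follows that
$$2(s-u_+)\le R_n(s)\le2(s-u_-),\qquad\text{and so}\qquad|R_n(s)-2(s-q)|\le2(u_+-u_-).$$

Since $\Lambda(u_-)\ge\ell-1\to\infty$, the assumption on $\lambda$ gives $\lambda\ge1/(cs^2)$ on $[u_-,u_+]$ for large $n$. Hence $u_+-u_-\le cs^2(2e_n+z)$. By (3) and $s-t\ge s/2$,
$$|g(s-t,R_n(s))-w(s)|\le c\,\big(e_n+S_n(s)/p\big). \tag{7}$$

We integrate the two terms separately. By (6) and $E_2\subset(q',\infty)$,
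$$e_n\Lambda_n(E_2)\le e_n\big(\log^+(c_\pi m_n)+D_n+1\big)=o_P(1).$$
The jumps of $\Lambda_n$ are at most one, so $\Lambda_n(s-)>\ell+M-1$ on $E_2$. Thus
$$\int_{E_2}S_n\,d\Lambda_n\le\int_{\ell+M-1}^\infty e^{-y}dy=pe^{1-M}.$$
Together with the second step, this yields
$$V_n\le\frac{ce^M}{\tau-b}+ce^{-M}+o_P(1),$$
where $c$ depends on neither $M$ nor $\tau$. Choosing first $M$ and then $\tau$ proves Theorem 2. □

For Corollary 3, note that $\Lambda(s)\sim\kappa s^\beta/\beta$, $\Lambda(q_n)\sim\gamma\log n$ and $\Lambda(x_n)\sim\theta\log n$. Hence
$$U_n:=\max(1,x_n/q_n)\to U,\qquad\lambda(q_n)\sim\kappa(\beta\gamma\log(n)/\kappa)^{1-1/\beta}.$$
Substituting $s=q_nu$ gives
$$\Delta_n(t)=\int_1^{U_n}g\big(u-t/q_n,\,2(u-1)\big)\,\lambda(q_nu)\,du=\lambda(q_n)\,(J+o(1)).$$
Here we used (3) and the uniform convergence of $\lambda(q_nu)/\lambda(q_n)$ to $u^{\beta-1}$ on bounded subsets of $[1,\infty)$. Theorem 2 now gives (a) to (c).

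If $K$ is positive exactly on $(-1,1)$, the integrand of $J$ is positive exactly for $u>2$. So $J>0$ if and only if $U>2$. The integrand of $\Delta_n(t)$ vanishes for $u\le2-t/q_n$. So $U<2$ implies $\Delta_n=0$ on $[a,b]$ for large $n$. □

## D Proof of Theorems 4, 5 and 6

We begin with three observations.

*Narrow kernels.* Let $K(1/2)=0$, $t\in[a,b]$ and $s>\tau>b$. A positive value of $g(t-s,R_n(s))$ requires $R_n(s)>2(s-t)$. The window at $s$ with left end $t$ then has mass less than $p_n$, and so does $(b,\tau]$. By Lemma 8(i), $\tilde\Psi_n((b,\tau])$ is eventually bounded away from zero. Thus, for any scale and almost surely,
$$\Gamma_n^\tau=0\ \text{ on }[a,b]\text{ for large }n. \tag{8}$$

*Wide kernels.* Let $K(1/2)>0$. By continuity there is $\rho\in(0,1)$ with $c_0:=\frac12K\big(1/(2-2\rho)\big)>0$. Since $K$ is nonincreasing on $[0,\infty)$, for $0<t\le s$,
$$2(1-\rho)s\le R_n(s)\le2s\quad\Longrightarrow\quad g(t-s,R_n(s))\ge c_0/s . \tag{9}$$

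*A diagonal construction.* Let $K(1/2)>0$ and $\omega=\infty$, and use the standard scale. For $p\in(0,1/2)$ define $q(p)$ by $S(q(p))=p/2$, and put
$$Q(p):=c_0\int_{q(p)/\rho}^\infty\frac{d\Lambda(s)}s\in(0,\infty].$$
For the moment, use this $p$ in place of $p_n$ for all $n$. Almost surely $e^{-\Lambda_n(q(p))}<p$ for large $n$. For $s\ge q(p)/\rho$, the window at $s$ with left end $\rho s$ then has mass less than $p$. The window with left end $0$ has mass greater than $1-p>p$. So (9) applies. As $\Lambda_n\to\Lambda$ uniformly on compact sets,
$$\liminf_n\ \inf_{0<t\le q(p)}\Gamma_n^{q(p)}(t)\ge Q(p)\quad\text{almost surely.}$$

Now let $p^{(j)}\downarrow0$ and $y_j<Q(p^{(j)})$ be given. Choose $n_1<n_2<\cdots$ with two properties:

- $\log(n)/n\le(p^{(j)})^3$ for all $n\ge n_j$;
- with probability at least $1-2^{-j}$, the infimum above, for $p=p^{(j)}$, exceeds $y_j$ for all $n\ge n_j$.

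Set $p_n:=p^{(j)}$ for $n_j\le n<n_{j+1}$. This sequence is admissible, and $\varepsilon_n\le2p_n$ for $n\ge n_1$. We have $q(p^{(j)})\to\infty$, and $\Gamma_n^\tau$ is nonincreasing in $\tau$. So the Borel-Cantelli lemma gives, almost surely and for every $[a,b]$ and $\tau$,
$$\inf_{[a,b]}\Gamma_n^\tau\ge y_j\quad\text{for all large }j\text{ and }n_j\le n<n_{j+1}. \tag{10}$$

**Proof of Theorem 4.** If $K(1/2)=0$, combine (8) with Proposition 1. Suppose that the integral in (2) is finite. For $\tau\ge2b+1$, (3) gives
$$\sup_n\sup_{[a,b]}\Gamma_n^\tau\le c\,\sup_n\int_{(\tau,\infty)}\frac{d\Lambda_n(s)}{1+s}.$$
By Lemma 8(ii), the right side tends to zero in probability as $\tau\to\infty$. It is monotone in $\tau$, so it also tends to zero almost surely. Proposition 1, applied for all integers $\tau>b$, gives strong consistency.

If (2) fails, then $K(1/2)>0$, $\omega=\infty$ and $Q\equiv\infty$. Apply (10) with $y_j=j$. □

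**Proof of Theorem 5.** The case $K(1/2)=0$ is covered by (8). Suppose that $h_n\le h$ for all $n$. Consider a window with $\tilde\Psi_n$-mass less than $p_n$, and let $u\le v$ be the values of $\Lambda_n$ at its ends. By the definition of $h_n$,
$$\min(v,\log n)-\min(u,\log n)\le h .$$
For large $n$, $nG(x_n)=1$ gives $\Lambda(x_n)\le\log(n/\alpha)$. Therefore
$$v-u\le W_n:=h+\log(1/\alpha)+D_n=O_P(1).$$
Lemma 7 with $\nu=\Lambda_n$ yields $\sup_{[a,b]}\Gamma_n^\tau\le cW_n/(\tau-b)$. As $\tau$ is arbitrary, Proposition 1 gives consistency.

Conversely, let $K(1/2)>0$ and $\sup_nh_n=\infty$. There are $n_j\uparrow\infty$ and $0\le u_j<v_j\le\log n_j$ with
$$\varphi(v_j)-\varphi(u_j)\le p_{n_j},\qquad H_j:=(v_j-u_j)/5\to\infty .$$
The function $\varphi(u+1)-\varphi(u)$ is bounded away from zero on compact sets, and $p_{n_j}\to0$. Hence $u_j\to\infty$. Put $s_j:=(6/\rho)^j$, and thin the sequence so that $u_{j+1}>v_j$ and $H_j\ge js_j$.

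Choose a smooth $\Lambda$ with $\Lambda(0)=0$ and positive derivative such that
$$\Lambda(\rho s_j)=u_j+H_j,\quad\Lambda(s_j)=u_j+2H_j,\quad\Lambda(2s_j)=u_j+3H_j,\quad\Lambda(4s_j)=u_j+4H_j .$$
This is possible because $4s_j<\rho s_{j+1}$, so the prescribed values increase with their arguments.

Take complete data and $n=n_j$. Then $\Lambda(x_n)=\log n\ge v_j$, so $x_n>4s_j$. By Lemma 8(iv), $D_n<H_j/3$ with probability tending to one. On this event,
$$u_j<\Lambda_n(\rho s_j)\le\Lambda_n(4s_j)<v_j,\qquad\Lambda_n((s_j,2s_j])\ge H_j/3 .$$

Let $s\in(s_j,2s_j]$. The window at $s$ with left end $\rho s$ lies in $(\rho s_j,4s_j]$, so its mass is less than $p_n$. The window with left end $0$ has mass at least $\varphi(u_j)-\varphi(0)$, which exceeds $p_n$ for large $j$. By (9), for all $0<t\le s_j$,
$$\lambda_n(t)\ge\frac{c_0}{2s_j}\cdot\frac{H_j}3\ge\frac{c_0\,j}6 .\qquad\square$$

**Proof of Theorem 6.** For (a), by Proposition 1 it suffices to show that $\sup_{[a,b]}\Gamma_n^\tau=O(p_n)$ for one $\tau>b$. If $K(1/2)=0$, use (8). If $\varphi(x)=x$, use Lemma 7 with $\nu=\Lambda_n$ and $W=p_n$. If $\omega<\infty$, take $\tau>\omega$.

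For (b), we first show that $\limsup_{p\to0}Q(p)/p=\infty$. Otherwise there is $q_0$ such that
$$\int_{q/\rho}^\infty\frac{d\Lambda(s)}s\le cS(q)\quad\text{for all }q\ge q_0 .$$
Integrating over $q\ge q_0$ gives
$$\int_{q_0/\rho}^\infty\Big(\rho-\frac{q_0}s\Big)\,d\Lambda(s)\le c\,E(T).$$
The left side is infinite because $\Lambda(\infty)=\infty$, which contradicts $E(T)<\infty$.

We can therefore choose $p^{(j)}\downarrow0$ with $Q(p^{(j)})>y_j:=jp^{(j)}$. For the sequence in (10) we have $\varepsilon_n\le2p_n$, so $\inf_{[a,b]}\Gamma_n^\tau/\varepsilon_n\to\infty$ almost surely. By Proposition 1, $\lambda_n-\lambda=\Gamma_n^\tau+O(\varepsilon_n)$ uniformly on $[a,b]$, which proves (b). □
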